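# A Likelihood-Ratio Proof of the Fixed-Size, Fixed-Level Guarantee for Graph Scan Statistics With Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm AggregateSAA of Cadena, Basak, Vullikanti and Deng looks for a connected cluster with a large average Berk-Jones score over several samples. We give a short proof of its approximation guarantee, with the original factor. Both inequalities needed are read off the definition of the score as a likelihood ratio, with no convexity or extremal argument. As in the original proof, the output is compared with connected sets of the same size at the same significance level. We show that the unrestricted reading of the theorem is false, and we give a guarantee that holds across sizes and common levels. We also attain the stated time and space bounds, using a different implementation of the color-coding step when the samples are few.

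## 1 Introduction

A graph scan statistic measures how anomalous a connected set of nodes is. When the data are noisy, one can draw $N$ samples and look for a set with a large average score. Cadena et al. (2018) proposed the algorithm AggregateSAA for this task. It adds up the node weights over the samples, finds a heaviest connected set for each size and significance level, and returns the best of these sets. Their main result (their Theorem 1) bounds the approximation factor for the Berk-Jones statistic, together with the time and space used.

The published proof sketch solves two optimization problems over the ways of spreading a given weight among the samples. Convexity shows that an even spread minimizes the score. A second argument, deferred to a supplement, shows that a concentrated spread maximizes it. The calculation treats the hypothesis on the weight as an equality, so a third step, monotonicity of the resulting factor, is needed to finish. We show that all three steps can be dropped. This paper contains the following.

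- **A short proof.** The score is a maximum, over a rate $q$, of an expression linear in the weight. The range of $q$ gives the upper bound, and one choice of $q$ gives the lower bound (Section 5.1).
- **The scope of the guarantee.** The original statement speaks of the optimum without qualification, whereas its proof fixes the size and the level. Two small examples show that the unqualified reading fails (Section 4). We extend the guarantee to smaller sets and, with the factor computed from a different candidate, to all sizes up to $k$ and all levels shared by the samples.
- **The resource bounds.** The published sketch does not discuss time or space. Its recurrence, evaluated directly, costs $3^k$ per edge, while the theorem allows $2^kN$. We give an implementation, built from known techniques, that meets the stated bounds for every $N$ (Section 5.2). The approximation proof does not depend on it.

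## 2 Preliminaries

Let $G=(V,E)$ have $n\ge2$ nodes and $m$ edges, and let $1\le k\le n$. We assume that no node is isolated; otherwise read $m+n$ for $m$. Sample $i\in\{1,\dots,N\}$ gives each node a $p$-value $p_i(v)\in(0,1]$. The *levels* are the $p$-values below a threshold $\alpha_{\max}\le1$. They form a set $A$, assumed nonempty, with $|A|\le Nn$.

Put $w_i(v,\alpha)=1$ if $v$ is *significant* in sample $i$, that is, if $p_i(v)\le\alpha$, and put $w_i(v,\alpha)=0$ otherwise. (A strict inequality would change nothing in Section 5.) For a nonempty set $S$, write $W_i=W_i(S,\alpha)=\sum_{v\in S}w_i(v,\alpha)$. Logarithms are natural, and $0\log0=0$.

**The Berk-Jones statistic.** Let
$$KL(x,\alpha)=x\log\frac x\alpha+(1-x)\log\frac{1-x}{1-\alpha}.$$
The score $F_i(S,\alpha)$ of $S$ in sample $i$ at level $\alpha$ is $|S|\,KL(W_i/|S|,\alpha)$ if $W_i/|S|>\alpha$, and $0$ otherwise. This is the closed form of the log-likelihood ratio
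$$F_i(S,\alpha)=\max_{\alpha\le q\le1}\left\{W_i\log\frac q\alpha+(|S|-W_i)\log\frac{1-q}{1-\alpha}\right\}.\tag{1}$$
Indeed, the derivative in $q$ is $(W_i-q|S|)/(q(1-q))$, so the maximum is attained at $q=\max(\alpha,W_i/|S|)$.

**Model of computation.** We use a random-access machine with words of $\Theta(k+\log(nN))$ bits, enough to address the input and the tables. Real operations on $p$-values and scores have unit cost. The input is read-only and does not count toward space.

## 3 The Sample Average Formulation

Write
$$\bar F(S,\alpha)=\frac1N\sum_{i=1}^NF_i(S,\alpha),\qquad \bar W(S,\alpha)=\frac1N\sum_{i=1}^NW_i(S,\alpha).$$
The aim is to find a connected set of at most $k$ nodes with large $\bar F$. Given a coloring of the nodes, a set is *colorful* if its nodes have distinct colors.

> **Algorithm 1: AggregateSAA** (Cadena et al. 2018), with $\kappa\ge k$ colors and $R$ trials.
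>
> 1. For each $\alpha\in A$:
>    - Give each node the weight $w(v)=\sum_iw_i(v,\alpha)$.
>    - Draw $R$ independent, uniformly random colorings of $V$ with $\kappa$ colors.
>    - For each $j\le k$, let the *candidate* $S_j^*(\alpha)$ be a heaviest connected $j$-set among those that are colorful in some trial, if there are any.
> 2. Return the candidate $S^*=S_j^*(\alpha)$ with the largest $\bar F(S_j^*(\alpha),\alpha)$.

**The number of trials.** A fixed set of at most $k$ nodes is colorful in one trial with probability at least $\pi=\kappa!/((\kappa-k)!\,\kappa^k)$. Given $\epsilon\in(0,1)$, we require
$$R\ge\pi^{-1}\log(k|A|/\epsilon).\tag{2}$$
The original parameters are $\kappa=k$ and $R=\lceil e^k\log(n^2/\epsilon)\rceil$. They satisfy (2) whenever $k|A|\le n^2$, for instance when there are at most $n$ levels. More levels call for slightly more trials, and our time bound includes them.

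Call a run *successful* if, for every $\alpha\in A$ and every $j\le k$ for which a connected $j$-set exists, the candidate $S_j^*(\alpha)$ is heaviest among all connected $j$-sets.

**The approximation factor.** For $1<c\le1/\alpha$, the factor of Cadena et al. is
$$\rho(c,\alpha)=\frac{c\alpha\log(1/\alpha)}{c\alpha\log c+(1-c\alpha)\log\frac{1-c\alpha}{1-\alpha}}=\frac{c\alpha\log(1/\alpha)}{KL(c\alpha,\alpha)}.$$
It is applied to an output $S_j^*(\alpha)$ of total weight at least $c\alpha jN$. Note that $\rho(1/\alpha,\alpha)=1$.

## 4 Motivation for Fixing the Size and the Level

The original proof uses the fact that no competitor outweighs $S_j^*(\alpha)$. The algorithm provides this for connected $j$-sets at level $\alpha$. The following examples show why a restriction of this kind is needed.

**Observation 1** *A connected set of at most $k$ nodes can beat the output of a successful run by more than $\rho(c,\alpha)$, even when there is only one level.*

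Take $k=2$, $N=5$, $A=\{1/2\}$ and the path $b,b',x,a,y,d,d'$. The nodes are significant in the following samples.

| $b$ | $b'$ | $x$ | $a$ | $y$ | $d$ | $d'$ |
|---|---|---|---|---|---|---|
| 1,2,3 | 1,2,3 | none | all | none | 1,2,3,4 | 3,4,5 |

A set $S$ of at most two nodes scores $|S|\log2$ in a sample where all its nodes are significant, and $0$ in any other sample. The unique heaviest connected sets of sizes one and two are $\{a\}$ and $\{d,d'\}$. Their total scores are $5\log2$ and $4\log2$. So the output is $\{a\}$, with $c=2$ and $\rho=1$. However, $\{b,b'\}$ has total score $6\log2$.

**Observation 2** *If each sample chooses its own level, so that the objective is $\frac1N\sum_i\max_\alpha F_i(S,\alpha)$, then the factor $\rho(c,\alpha)$ can fail even for $k=1$.*

Take a path on three nodes $a,b,d$, and let $s=2^{-3}$ and $t=2^{-7}$. Over five samples, give these nodes the $p$-values $(s,s,s,s,s)$, $(t,s,s,s,1)$ and $(t,t,1,1,1)$, respectively. Their total scores are $15\log2$, $16\log2$ and $14\log2$. The candidates are $\{a\}$ at level $s$ and $\{d\}$ at level $t$. So the output is $\{a\}$, with $c=8$ and $\rho=1$, although $\{b\}$ scores more.

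## 5 Proposed Analysis

### 5.1 The Approximation Guarantee

**Intuition behind the proof.** The score is nonlinear only because each sample chooses its own $q$ in (1). If all samples use the same $q$, the average depends only on the size and the total weight, and the total weight is what the algorithm maximizes.

**Theorem 1** *Let $\epsilon\in(0,1)$.*

*(a) Run Algorithm 1 with any parameters satisfying (2). With probability at least $1-\epsilon$, the following holds. If the output is $S^*=S_j^*(\alpha)$ and $\sum_{i}\sum_{v\in S^*}w_i(v,\alpha)\ge c\alpha jN$ for some $c>1$, then every connected set $S$ of $j$ nodes satisfies*
$$\bar F(S,\alpha)\le\rho(c,\alpha)\,\bar F(S^*,\alpha).$$

*(b) For suitable $\kappa$ and $R$ satisfying (2), Algorithm 1 can be implemented in time $O(2^ke^k|A|Nm\log(n^2/\epsilon))$ and space $O(2^kn)$.*

**Proof of (a):** Put $U(S,\alpha)=\bar W(S,\alpha)\log(1/\alpha)$. In (1), the first logarithm is at most $\log(1/\alpha)$ and the second is at most $0$. Hence every set $S$ satisfies
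$$\bar F(S,\alpha)\le U(S,\alpha).\tag{3}$$

Now let $C$ be any set with $\bar W=\bar W(C,\alpha)\ge c\alpha|C|$, which forces $c\alpha\le1$. Take $q=c\alpha$ in (1), average over the samples, and use $|C|\le\bar W/(c\alpha)$:
$$\bar F(C,\alpha)\ \ge\ \bar W\log c+(|C|-\bar W)\log\frac{1-c\alpha}{1-\alpha}\ \ge\ \frac{\bar W}{c\alpha}\,KL(c\alpha,\alpha)\ =\ \frac{U(C,\alpha)}{\rho(c,\alpha)}.\tag{4}$$
(If $c\alpha=1$, then every $W_i$ equals $|C|$ and the terms containing $\log0$ vanish.)

In a successful run, $S^*$ is at least as heavy as any connected $j$-set $S$, so
$$\bar F(S,\alpha)\le U(S,\alpha)\le U(S^*,\alpha)\le\rho(c,\alpha)\,\bar F(S^*,\alpha).$$

Finally, fix one heaviest connected set for each size and level. There are at most $k|A|$ of them, and each is colorful in no trial with probability at most $e^{-\pi R}\le\epsilon/(k|A|)$. So the run is successful with probability at least $1-\epsilon$. ■

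Inequalities (3) and (4) also cover other competitors.

**Corollary 1** *Consider a successful run with output $S^*=S_j^*(\alpha)$.*

*(i) Under the weight hypothesis of Theorem 1(a), its conclusion holds for every connected set of at most $j$ nodes.*

*(ii) Let $C=S_h^*(\beta)$ be a candidate with the largest value of $U(C,\beta)$, and suppose that $\bar W(C,\beta)\ge c\beta h$ with $c>1$. Then every connected set $S$ of at most $k$ nodes and every $\gamma\in A$ satisfy*
$$\bar F(S,\gamma)\le\rho(c,\beta)\,\bar F(C,\beta)\le\rho(c,\beta)\,\bar F(S^*,\alpha).$$

**Proof:** No candidate scores more than the output. For (i), if $\bar W(S,\alpha)\le\bar W(S^*,\alpha)$, argue as above. Otherwise the candidate $C=S^*_{|S|}(\alpha)$ has $\bar W(C,\alpha)\ge\bar W(S,\alpha)>c\alpha j\ge c\alpha|C|$, and we apply (3) to $S$ and (4) to $C$. For (ii), we have $\bar F(S,\gamma)\le U(S^*_{|S|}(\gamma),\gamma)\le U(C,\beta)$, and we apply (4) to $C$. ■

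### 5.2 Running Time and Space

We use one outside result: over any commutative ring, two polynomials of degree at most $D$ can be multiplied with $O(D\log^2(2D))$ ring operations (Cantor and Kaltofen 1991).

**Proof of Theorem 1(b):** Let $\Lambda=\log(n^2/\epsilon)>1$ and $R=\lceil\pi^{-1}(1+\log N)\Lambda\rceil$. Then (2) holds because $k|A|\le n^2N$. For a constant $t$ and $\kappa=k+t$, the inequality $\kappa!\ge(\kappa/e)^\kappa$ gives $\pi^{-1}=O(e^kk^{-t})$.

We treat the levels one at a time and keep only the best candidate so far. Finding the next level, computing its weights and scoring its candidates takes time $O(Nn+Nk^2)$. It remains to find the candidates of one level in time $O(2^ke^kNm\Lambda)$ and space $O(2^kn)$.

**Many samples: $N\ge1.9^k$.** Here the original dynamic program suffices. Take $\kappa=k$ and fix a coloring. Let $M(v,T)$ be the largest weight of a colorful connected set that contains $v$ and has color set $T$, or $-\infty$ if there is none. The values for $|T|=1$ are immediate. For $|T|\ge2$,
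$$M(v,T)=\max\{M(v,T_1)+M(u,T_2)\},$$
where $u$ ranges over the neighbors of $v$ and $(T_1,T_2)$ over the partitions of $T$ into two nonempty parts. For "$\le$", cut an edge at $v$ in a spanning tree of an optimal set. For "$\ge$", note that sets with disjoint colors are disjoint.

One trial takes time $O(3^km)$ and space $O(2^kn)$, including pointers to recover the sets. Since $N/(1+\log N)$ increases with $N$, it is at least $1.9^k/(1+k)=\Omega(1.5^k)$. Thus $3^k(1+\log N)=O(2^kN)$, and the $R$ trials fit the bound.

**Few samples: $N<1.9^k$.** Take $\kappa=k+8$, so that $R=O(e^kk^{-7}\Lambda)$, and fix a coloring. For a set $X$ of colors, let $P_X(v,1)=z^{w(v)}$ if the color of $v$ lies in $X$, and $P_X(v,1)=0$ otherwise. For $2\le j\le k$, let
$$P_X(v,j)=\sum_{u:\,uv\in E}\ \sum_{r=1}^{j-1}P_X(v,r)\,P_X(u,j-r).$$
Fully expanded, $P_X(v,j)$ is a sum of products $P_X(v_1,1)\cdots P_X(v_j,1)$, over a multiset of sequences $(v_1,\dots,v_j)$ that does not depend on $X$. Induction on $j$ gives three facts.

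- There are at most $(kn)^{j-1}$ sequences.
- The entries of each sequence form a connected set containing $v$.
- Every connected $j$-set containing $v$ occurs, by cutting a spanning tree as above.

Define
$$Q_j=\sum_{|T|=j}\sum_{X\subseteq T}(-1)^{j-|X|}\sum_vP_X(v,j)=\sum_{|X|\le j}(-1)^{j-|X|}\binom{\kappa-|X|}{j-|X|}\sum_vP_X(v,j),$$
where $T$ and $X$ are sets of colors. For a sequence with color set $Y$, the sum $\sum_{Y\subseteq X\subseteq T}(-1)^{j-|X|}$ is $1$ if $Y=T$ and $0$ otherwise. So exactly the sequences with $j$ distinct colors survive in $Q_j$, each contributing $z^{w(v_1)+\dots+w(v_j)}$. Hence $\deg Q_j$ is the largest weight of a colorful connected $j$-set, and $Q_j=0$ if there is no such set.

The coefficients of $Q_j$ lie in $[0,(kn)^k]$, so we may compute modulo the least power of two above $(kn)^k$. A coefficient then occupies $O(k)$ words, and a ring operation takes time $O(k^2)$. Degrees are at most $kN$, and $\log(2kN)=O(k)$, so a polynomial product takes time $O(k^5N)$. Each $X$ needs $O(k^2m)$ products.

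Using the second expression for $Q_j$, one evaluation of $Q_1,\dots,Q_k$ therefore takes time $O(2^kk^7Nm)$. The $R$ trials take time $O(2^ke^kNm\Lambda)$. Treating the sets $X$ one at a time uses space $O(k^5Nn)$, which is $O(2^kn)$ because $N<1.9^k$.

To recover $S_j^*(\alpha)$, keep the coloring that gave the largest $\deg Q_j$. While some color class has two or more nodes, split it into halves. An optimal colorful set avoids one of them. Delete the first half if this preserves $\deg Q_j$, and delete the second half otherwise. After $O(k\log n)$ evaluations at most $\kappa$ nodes remain, and we try all their subsets. Over all $j$, this costs as much as $O(k^2\log n)=O(e^kk^{-7}\Lambda)$ further evaluations, which fits the bound. ■

## 6 Related Work

The algorithm, the factor $\rho$ and the plan of comparing scores through total weights are due to Cadena et al. (2018). Theirs is the only earlier proof we know of. Our comparison is with the proceedings version, as we have not seen its supplement. Their dynamic program comes from Cadena, Chen, and Vullikanti (2017), who adapted color coding (Alon, Yuster, and Zwick 1995) to scan statistics.

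The likelihood-ratio form of the statistic of Berk and Jones (1979) is standard; see Wang, Neill, and Chen (2022, Appendix A.1). Fixing the alternative rate to make a scan statistic additive is an idea of Speakman et al. (2016), who used it to optimize penalized scores. We apply it across samples. In the language of convexity, (3) is a chord bound and the first step of (4) is a tangent bound, and formula (1) supplies both directly.

The techniques of Section 5.2 are known. Nederlof (2013) used inclusion-exclusion over branching walks, and Amini, Fomin, and Saurabh (2012) combined inclusion-exclusion with color coding to save space. Hüffner, Wernicke, and Zichner (2008) used extra colors to reduce the number of trials. Related algebraic methods have been applied to graph motifs (Guillemot and Sikora 2013; Björklund, Kaski, and Kowalik 2016), to scan statistics (Cadena, Ekanayake, and Vullikanti 2017) and to heaviest connected subgraphs (Gaspers 2026).

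## 7 Conclusions

At a fixed size and level, the guarantee for AggregateSAA follows from two linear bounds on a likelihood ratio. The same bounds cover all sizes up to $k$ and all common levels, provided the weight hypothesis and the factor refer to the candidate with the largest $U$. The stated time and space bounds can be met for every $N$. For small $N$, we prove the time bound for the implementation in Section 5.2 and do not claim it for direct evaluation of the original recurrence.
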